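# A Short Proof of the Equivalence of Tapered and Untapered Matérn Measures

Claude

*Autonomous unpublished manuscript*

Kaufman, Schervish, and Nychka (2008) proved that, in dimension at most three, a Matérn covariance and its product with a taper define equivalent Gaussian measures on bounded sets, provided that the spectral density of the taper decays fast enough. Their proof rests on a lengthy tail estimate for a convolution. This article replaces that estimate with the expectation of one inequality in one real variable. No partition of the frequency domain, multivariate Taylor expansion, or auxiliary exponent is needed. The required case of the spectral criterion for equivalence, which the original proof quotes, is also proved. Strong consistency of the one-taper estimator, with known smoothness and a fixed working range, follows. A short additional step shows that one of the two restrictions on the decay exponent of the taper can be dropped.

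KEY WORDS: Covariance tapering; Equivalent Gaussian measures; Fixed domain asymptotics; Spectral density.

## 1. INTRODUCTION

This article concerns the theorem that justifies covariance tapering under fixed domain asymptotics. Tapering multiplies a covariance function by a correlation function, usually of compact support, to make covariance matrices sparse. Kaufman, Schervish, and Nychka (2008, thm. 1), hereafter KSN, showed that for Matérn fields in dimension $d\le3$, a sufficiently smooth taper does not change which events on a bounded region have probability zero. I give a short proof of their theorem at full strength.

Throughout, $Z$ is a real, stationary, mean-zero Gaussian process on $\mathbb R^d$, and $G(K)$ is its law when the covariance function is $K$. Write $G(K_0)\equiv G(K_1)$ on $D$ if the two laws have the same null events in the $\sigma$-field generated by $\{Z(s):s\in D\}$. To say that $K$ has spectral density $f$ means that $f\ge 0$ is integrable and $K(x)=\int e^{i\omega'x}f(\omega)\,d\omega$. Unmarked integrals and the spaces $L^1$ and $L^2$ are over $\mathbb R^d$. The Matérn covariance $K_0$ with parameters $\sigma^2,\rho,\nu>0$ has spectral density

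$$
f_0(\omega)=\kappa\,\frac{\sigma^2}{\rho^{2\nu}}\,b(\omega)^{-\alpha},
\qquad b(\omega)=(\rho^{-2}+\|\omega\|^2)^{1/2},\qquad \alpha=2\nu+d, \tag{1}
$$

where $\kappa>0$ depends only on $\nu$ and $d$ (Stein 1999).

Furrer, Genton, and Nychka (2006) studied tapering for prediction by writing the tapered spectral density $f_1$ as a convolution and comparing its tail with that of $f_0$. KSN obtained a rate for $f_1/f_0-1$ and applied a criterion of Stein (2004, thm. A.1), which asks that this relative error be square integrable at infinity. Du, Zhang, and Mandrekar (2009) built on the KSN theorem to prove asymptotic normality for $d=1$, and Wang and Loh (2011) treated $d\le 3$ and shrinking taper ranges. Further theory is given by Zhang and Du (2008) and Stein (2013). I keep the convolution formula and the goal of square integrability from KSN. The contribution is the route from the first to the second.

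## 2. TAPERING AS A RANDOM SHIFT OF FREQUENCY

The number $b(\omega)$ is the length of the vector $(\rho^{-1},\omega)\in\mathbb R^{d+1}$, so the triangle inequality gives

$$
|b(\omega-y)-b(\omega)|\le\|y\|. \tag{2}
$$

Because $b\ge\rho^{-1}$, this yields a form of Peetre's inequality,

$$
f_0(\omega)\le(1+\rho\|y\|)^{\alpha}f_0(\omega-y). \tag{3}
$$

Let $K_{taper}$ be a real correlation function with spectral density $f_{taper}$. Then $f_{taper}$ is the probability density of a random vector $Y$ that has the same law as $-Y$. Since $K_{taper}(x)=E\,e^{iY'x}$, Fubini's theorem shows that $K_1=K_0K_{taper}$ has spectral density $f_1(\omega)=E\,f_0(\omega-Y)$. Thus, for each $\omega$,

$$
\frac{f_1(\omega)}{f_0(\omega)}=E\,R^{-\alpha},\qquad\text{where } R=\frac{b(\omega-Y)}{b(\omega)}, \tag{4}
$$

and (3) gives

$$
f_1\ge\delta f_0,\qquad\text{where }\delta=E(1+\rho\|Y\|)^{-\alpha}>0. \tag{5}
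$$

By (4), the problem is to estimate a negative moment of the scalar $R$. The second moment of $R$ can be computed exactly, because $R^2$ is quadratic in $Y$. The following lemma compares the two powers.

**Lemma 1.** For each $\alpha>0$ there is a constant $C\ge1$ such that, for all $r>0$,

$$
\Big|r^{-\alpha}-1+\frac\alpha2(r^2-1)\Big|\le C\big\{|r-1|^2+|r^{-1}-1|^{\alpha}\big\}. \tag{6}
$$

At $r=R$, both terms on the right are controlled by (2). The inequality holds for every $r>0$, so it can be averaged over all values of $Y$ at once. Appendix B contains the proofs of this lemma and of the results below.

## 3. ASYMPTOTIC RESULTS

### 3.1 Equivalence of the Measures

The first theorem is theorem 1 of KSN, without their assumption that the taper is isotropic.

**Theorem 1.** Let $d\le3$, let $K_0$ be Matérn with parameters $\sigma^2,\rho,\nu$, and let $K_1=K_0K_{taper}$. Assume that the correlation function $K_{taper}$ has a spectral density satisfying

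$$
f_{taper}(\omega)\le\frac{M}{(1+\|\omega\|^2)^{\nu+d/2+\epsilon}}
\quad\text{for some } M<\infty \text{ and } \epsilon>\max\{d/4,\,1-\nu\}. \tag{7}
$$

Then $G(K_0)\equiv G(K_1)$ on every bounded $D\subset\mathbb R^d$.

The passage from spectral densities to measures uses the next lemma.

**Lemma 2.** Let $K_0$ be Matérn, and let $K_1$ be any covariance function with a spectral density $f_1$ such that $f_1\ge\delta f_0$ for some $\delta>0$ and $f_1/f_0-1\in L^2$. Then $G(K_0)\equiv G(K_1)$ on every bounded $D\subset\mathbb R^d$.

Lemma 2 is not new. It is a special case of the criterion that KSN quote, which goes back to Skorokhod and Yadrenko (1973) and Ibragimov and Rozanov (1978). I include a proof so that Theorem 1 depends only on textbook facts. That proof combines the bounded divergence argument of Hájek (1958) with a finite-dimensional form of the reproducing kernel method of van Zanten (2007) and Safikhani and Xiao (2018, thm. 3.5).

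### 3.2 Convergence of the One-Taper Estimator

Suppose that $\nu$ is known, and fix any working range $\rho^*>0$. Let $\mathbf Z_n$ contain the values of $Z$ on a set $S_n$ of $N_n$ locations. Let $\boldsymbol\Gamma_n^*$ be the Matérn correlation matrix for $(\rho^*,\nu)$ at these locations, and let $\mathbf T_n$ be the corresponding matrix for $K_{taper}$. The one-taper estimator maximizes over $\sigma^2$ the Gaussian likelihood with covariance matrix $\sigma^2\boldsymbol\Gamma_n^*\circ\mathbf T_n$, where $\circ$ is the entrywise product. It equals

$$
\hat\sigma_n^2=\mathbf Z_n'(\boldsymbol\Gamma_n^*\circ\mathbf T_n)^{-1}\mathbf Z_n/N_n .
$$

The following is theorem 2 of KSN. Its derivation follows theirs and that of Zhang (2004), with Lemma 2 in place of the appeal to Zhang's equivalence theorem.

**Theorem 2.** Under the assumptions of Theorem 1, let $S_1\subset S_2\subset\cdots$ be finite sets whose union is bounded and infinite. Then $\hat\sigma_n^2/\rho^{*2\nu}\to\sigma^2/\rho^{2\nu}$ almost surely under $G(K_0)$.

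### 3.3 A Weaker Condition and an Example

The proof of Theorem 1 uses $\epsilon>1-\nu$ only to give $Y$ a finite variance. Truncation removes this requirement.

**Theorem 3.** Theorems 1 and 2 remain true, with their other assumptions unchanged, if (7) is replaced by

$$
\int\|y\|^{4\nu+2d}f_{taper}(y)^2\,dy<\infty. \tag{8}
$$

In particular, the bound in (7) suffices whenever $\epsilon>d/4$.

For example, take $d=1$ and the triangular taper $\max\{1-|x|/\gamma,0\}$ with $\gamma>0$. Its spectral density $(1-\cos\gamma\omega)/(\pi\gamma\omega^2)$ has infinite variance, so (7) fails for every $\nu$. Condition (8) holds when $\nu<1/4$.

## 4. DISCUSSION

To establish square integrability of $f_1/f_0-1$, KSN split the convolution along a ball of radius $\|\omega\|^k$ and tune $k$ against a second exponent. They then expand $f_0$ in $d$ variables, bound an eigenvalue of its Hessian over the ball, and treat four error terms separately. Here Lemma 1 and the two displays (B.1) and (B.2) replace all of those steps. Each of the conditions $d\le3$, $\epsilon>d/4$, and $\epsilon>1-\nu$ is used once, to make one integral finite. A reader who accepts the spectral criterion, as KSN do, needs only the first two proofs in Appendix B.

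The saving has two sources. The remainder in (6) is valid globally, so small and large frequency shifts need not be separated. Also, the criterion asks only for an $L^2$ bound, which Young's inequality supplies without a pointwise rate of decay.

The comparison just made is with the proof of KSN, the simplest earlier complete proof that I know. I have not been able to examine the proofs of Zhang and Du (2008), Wang and Loh (2011), or Stein (2013), and I make no claim of priority for the weaker conditions on the taper.

## APPENDIX A: STANDARD FACTS

*Young's inequality.* If $g\in L^2$ and $u\in L^1$, then $\|g*u\|_2\le\|g\|_2\|u\|_1$.

*Minkowski's inequality.* For measurable $F\ge0$, $\|E\,F(\cdot,Y)\|_2\le E\|F(\cdot,Y)\|_2$.

*Bessel's inequality.* If $p_1,\dots,p_n$ are orthonormal in $L^2(\mu)$, then $\sum_j|\int p_ju\,d\mu|^2\le\int|u|^2d\mu$ for every $u\in L^2(\mu)$.

*Nonsingularity.* A covariance function with a positive spectral density gives a positive definite matrix at any distinct points $s_1,\dots,s_n$, because the functions $e^{i\omega's_k}$ are linearly independent.

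*Two normal laws.* For positive definite $\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_1$, there is a real matrix $\mathbf A$ with $\mathbf A\boldsymbol\Sigma_0\mathbf A'=\mathbf I$ and $\mathbf A\boldsymbol\Sigma_1\mathbf A'=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The two Kullback–Leibler divergences between $N(0,\boldsymbol\Sigma_0)$ and $N(0,\boldsymbol\Sigma_1)$ are nonnegative, and their sum is

$$
\frac12\sum_{j=1}^n\frac{(\lambda_j-1)^2}{\lambda_j}. \tag{A.1}
$$

## APPENDIX B: PROOFS

### Proof of Lemma 1

The ratio of the left side of (6) to the expression in braces is continuous for $r\ne1$. It tends to $1$ as $r\to0$ and to $\alpha/2$ as $r\to\infty$. It is bounded near $r=1$, because the smooth function $r^{-\alpha}-1+\frac\alpha2(r^2-1)$ and its derivative both vanish there. Hence the ratio is bounded. ∎

### Proof of Theorem 1

Put $m=E\|Y\|^2$ and $g(y)=\|y\|^\alpha f_{taper}(y)$. By (7), $m<\infty$ because $\epsilon>1-\nu$. Also $g(y)\le M(1+\|y\|^2)^{-\epsilon}$, so $g\in L^2$ because $\epsilon>d/4$. From (2) and $EY=0$,

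$$
|R-1|\le\frac{\|Y\|}{b(\omega)},\qquad
|R^{-1}-1|\le\frac{\|Y\|}{b(\omega-Y)},\qquad
ER^2-1=\frac{m}{b(\omega)^2}. \tag{B.1}
$$

Set $r=R$ in (6) and take expectations. By (4) and (B.1),

$$
\Big|\frac{f_1}{f_0}-1\Big|\le\Big(C+\frac\alpha2\Big)m\,b^{-2}+C\,(g*b^{-\alpha}). \tag{B.2}
$$

The first term is in $L^2$ because $d\le3$. The second is in $L^2$ by Young's inequality, since $\alpha>d$ gives $b^{-\alpha}\in L^1$. In view of (5), Lemma 2 applies. ∎

### Proof of Lemma 2

Write $h=f_1/f_0-1$. Choose a smooth, compactly supported function equal to $1$ on $D$. By Fourier inversion it has the form $s\mapsto\int e^{-iy's}\phi(y)\,dy$ with $\phi$ rapidly decreasing, so

$$
B=\int|\phi(y)|^2(1+\rho\|y\|)^\alpha\,dy<\infty .
$$

Take distinct $s_1,\dots,s_n\in D$. Diagonalize their two covariance matrices by $\mathbf A=(a_{jk})$ as in Appendix A, and put $p_j(\omega)=\sum_ka_{jk}e^{i\omega's_k}$. The $p_j$ are orthonormal in $L^2(f_0\,d\omega)$, and $\lambda_j=\int|p_j|^2f_1\ge\delta$. By the choice of $\phi$,

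$$
p_j(\omega)=\int p_j(\omega-y)\phi(y)\,dy=\int p_j(x)\,\frac{\phi(\omega-x)}{f_0(x)}\,f_0(x)\,dx .
$$

Bessel's inequality and (3) therefore give

$$
f_0(\omega)\sum_j|p_j(\omega)|^2\le\int|\phi(y)|^2\frac{f_0(\omega)}{f_0(\omega-y)}\,dy\le B .
$$

Each $|p_j|^2f_0$ is a probability density, so by Jensen's inequality,

$$
\sum_j(\lambda_j-1)^2=\sum_j\Big(\int h\,|p_j|^2f_0\Big)^2\le\int h^2f_0\sum_j|p_j|^2\le B\|h\|_2^2 .
$$

By (A.1), both divergences are at most $J=B\|h\|_2^2/(2\delta)$, whatever the number and position of the points.

Now let $P$ and $Q$ be $G(K_0)$ and $G(K_1)$, in either order. Let $H$ be an event determined by finitely many values of $Z$ on $D$, and let $L>0$ be the likelihood ratio of $P$ to $Q$ for those values. For $t>0$, the inequality $\log x\le x-1$ gives

$$
tP(H)-E_P\log L=E_P\log\big(e^{t1_H}/L\big)\le E_Q\,e^{t1_H}-1\le e^tQ(H).
$$

Thus $tP(H)\le J+e^tQ(H)$. This inequality is preserved under monotone limits of events, so the monotone class theorem extends it to the $\sigma$-field generated by $\{Z(s):s\in D\}$. If $Q(H)=0$, letting $t\to\infty$ gives $P(H)=0$. ∎

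### Proof of Theorem 2

Let $D=\bigcup_nS_n$ and $\sigma^{*2}=\sigma^2(\rho^*/\rho)^{2\nu}$. Let $K_0^*$ be Matérn with parameters $\sigma^{*2},\rho^*,\nu$, and put $K_1^*=K_0^*K_{taper}$. By (1), the spectral density $f_0^*$ of $K_0^*$ satisfies

$$
\frac{f_0^*(\omega)}{f_0(\omega)}=\left\{\frac{\rho^{-2}+\|\omega\|^2}{(\rho^*)^{-2}+\|\omega\|^2}\right\}^{\alpha/2}.
$$

This ratio is bounded away from $0$ and $\infty$ and is $1+O(\|\omega\|^{-2})$ at infinity. Since $d\le3$, Lemma 2 and Theorem 1 give $G(K_0)\equiv G(K_0^*)\equiv G(K_1^*)$ on $D$.

List $D$ as $s_1,s_2,\dots$ so that each $S_n$ is an initial segment. By (5), $K_1^*$ has a positive spectral density. Under $G(K_1^*)$, Gram–Schmidt orthonormalization of $Z(s_1),Z(s_2),\dots$ therefore produces a single sequence of independent standard normal variables $e_1,e_2,\dots$ with

$$
\hat\sigma_n^2=\frac{\sigma^{*2}}{N_n}\sum_{j=1}^{N_n}e_j^2 .
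$$

By the strong law, $\hat\sigma_n^2\to\sigma^{*2}$ almost surely under $G(K_1^*)$, and hence under $G(K_0)$. ∎

### Proof of Theorem 3

Condition (8) says that $g(y)=\|y\|^\alpha f_{taper}(y)$ is in $L^2$. As in the proof of Theorem 1, this follows from the bound in (7) when $\epsilon>d/4$.

Fix $\omega$ and put $V=\|Y\|/b(\omega)$. By (2), $|R-1|\le V$ and $|R^{-1}-1|\le V/R$. By the symmetry of $Y$, $E[(R^2-1)1_{V\le1}]=E[V^21_{V\le1}]$. Use (6) on $\{V\le1\}$ and the bound $|R^{-\alpha}-1|\le1+(V/R)^\alpha$ on $\{V>1\}$. In place of (B.2), this gives

$$
\Big|\frac{f_1(\omega)}{f_0(\omega)}-1\Big|\le\Big(C+\frac\alpha2\Big)E\min\{V^2,1\}+C\,(g*b^{-\alpha})(\omega).
$$

The second term is in $L^2$ as before. For the first, use $b(\omega)\ge\|\omega\|$, Minkowski's inequality, and the substitution $\omega=\|Y\|u$:

$$
\big\|E\min\{V^2,1\}\big\|_2\le E\|Y\|^{d/2}\Big(\int\min\{\|u\|^{-4},1\}\,du\Big)^{1/2}.
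$$

The integral is finite because $d\le3$. By the Cauchy–Schwarz inequality,

$$
E\|Y\|^{d/2}\le1+\|g\|_2\Big(\int_{\|y\|>1}\|y\|^{-d-4\nu}\,dy\Big)^{1/2}<\infty .
$$

Lemma 2 and (5) now give the conclusion of Theorem 1. Condition (8) involves neither $\sigma^2$ nor $\rho$, so the proof of Theorem 2 applies unchanged. ∎
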